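\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large The Exact Last-Iterate Rate of Stochastic Dual Averaging\\[2pt] and Uniform Confidence Regions for Variational Inequalities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Stochastic dual averaging (SDA) identifies active constraints and is asymptotically normal, so it has been used to build confidence regions for stochastic variational inequalities. Its mean-square error has remained unknown. We determine it for operators that are $\mu$-strongly monotone and $L$-calm at the solution, over arbitrary convex sets. With step-sizes of order $k^{-\beta}$ and $c=\mu/L<1$, the worst-case mean-square error of the last iterate is of order
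$$k^{-2c(1-\beta)}+k^{(1-c)(1-\beta)-\beta},$$
up to a logarithm at one value of $\beta$. Thus the condition number enters the exponent, whereas projected stochastic approximation has error $O(k^{-\beta})$ on the same class. The effect persists for noise-free, affine, strongly monotone problems on boxes of logarithmic dimension, where accuracy $\epsilon$ can take $\epsilon^{-\Omega(L/\mu)}$ iterations. As a consequence we obtain finite-sample confidence regions around the last iterate whose size is of optimal order, and we show that averaging improves the worst-case error by a power of $k$.

\section{Introduction}

Given a closed convex set $\C\subset\R^n$ and a random mapping $F(\cdot,\xi)$, the stochastic variational inequality problem (SVIP) asks for $x^*\in\C$ with
\begin{equation}\label{svi}
\ip{f(x^*)}{x-x^*}\ge0\quad\forall x\in\C,\qquad f(x):=\E[F(x,\xi)].
\end{equation}
Since $f$ is seen only through samples, a computed solution should come with a confidence region. For sample average approximation, such regions were developed in \cite{LB,Lu}.

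Stochastic approximation (SA) was brought to (\ref{svi}) in \cite{JX}. Inference for SA rests on two kinds of results. Central limit theorems give the shape of the region \cite{DDJ,DR}. Mean-square bounds say when the iterates are close enough for the local theory to apply, and they drive the analysis of online covariance estimators \cite{CLTZ,JRBDDN,ZCW}. For projected SA with step-sizes $\alpha_k$ and a strongly monotone operator, the bound
\begin{equation}\label{eager}
\E\|x_k-x^*\|^2\lesssim\alpha_k
\end{equation}
follows from a one-line recursion (see, e.g., \cite{NJLS}), and its constant does not depend on the shape or dimension of $\C$.

Dual averaging \cite{Nes} projects the accumulated steps instead of each step. This lets it identify the active constraints \cite{DR,LW}. Yan and Liu \cite{YL} use the variant of Duchi and Ruan \cite{DR}, called SDA below, to construct asymptotic confidence regions for (\ref{svi}) on polyhedra. They propose regions centred at the last iterate, of radius $O(\sqrt{\alpha_k})$, because the average may remember a distant starting point. They also point out that the mean-square rate needed for the analysis of \cite{ZCW} is not available for SDA. Two questions arise. What is this rate? And does the last iterate really forget the starting point sooner than the average?

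In this paper we answer both questions in the worst case. Let $c=\mu/L$ be the ratio of the strong monotonicity and calmness constants of $f$ at $x^*$, and let $\alpha_k=\alpha_0k^{-\beta}$. In the range $\beta\in(2/3,1)$ used in \cite{YL}, Theorems \ref{up} and \ref{low} give
$$\sup\ \E\|x_k-x^*\|^2\asymp k^{-2(1-\beta)\mu/L}.$$
So a polynomial rate holds on every convex set, with no constraint qualification, but its exponent tends to zero with $\mu/L$. For smaller $\beta$ a noise term takes over, and that term is sharp too. No $\beta\in[1/2,1)$ yields (\ref{eager}), and none improves on $k^{-2c/(2+c)}$. Theorem \ref{aff} shows that the exponent is $O(\mu/L)$ even for noise-free affine strongly monotone problems on boxes of dimension $O(\log k)$. Theorems \ref{cr} and \ref{erg} give the consequences for inference. In particular, the starting point affects the last iterate more than it affects the average.

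The closest earlier results are the following. Mertikopoulos and Zhou \cite{MZ} prove almost sure convergence and ergodic bounds for dual averaging in games, and we use their Fenchel coupling as a potential. Duchi and Ruan \cite{DR} show that SDA can converge slowly on a Euclidean ball. Azizian et al.\ \cite{AIMM} obtain local last-iterate rates for optimistic mirror descent. Their exponents depend on the regularizer, and their Euclidean rate is (\ref{eager}). Cai et al.\ \cite{Cai} show that optimistic versions of dual averaging have no uniform last-iterate rate in bilinear zero-sum games, and they attribute this to the memory of the dual variable. Those games are not strongly monotone. We know of no earlier last-iterate rate for SDA on (\ref{svi}) that is uniform in $\C$, and of no lower bound with the condition number in the exponent.

In the dual space, SDA resembles gradient descent with relative errors, for which best-iterate bounds are given in \cite{VG}. Lemma \ref{energy} trades the decrease of one quantity against the growth of another, an idea from greedy approximation \cite{KT}, where exponents that degenerate with a parameter are also known \cite{LT}. Lemma \ref{back} compares the last iterate with all earlier ones, in the spirit of \cite{SZ}.

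Section 2 proves the upper bound, Section 3 proves the lower bounds, and Section 4 treats confidence regions.

We write $\Pi_K$ for the Euclidean projection onto $K$, and $s_+=\max(s,0)$. The relation $a_k\lesssim b_k$ means $a_k\le Cb_k$ for large $k$, where $C$ depends only on the parameters $\mu,L,R,\sigma,\alpha_0,\beta$ introduced below, and in Section 4 also on the confidence level. In particular $C$ does not depend on $n$, $\C$ or $F$. We write $a_k\asymp b_k$ if both $a_k\lesssim b_k$ and $b_k\lesssim a_k$.

\section{Convergence rate of the last iterate}

Starting from $z_0=0$ and using iid samples $\xi_k$, SDA computes
\begin{equation}\label{sda}
x_k=\operatorname*{argmin}_{x\in\C}\Big\{\ip{z_{k-1}}{x}+\frac12\|x\|^2\Big\},\qquad z_k=z_{k-1}+\alpha_kF(x_k,\xi_k),\qquad k\ge1.
\end{equation}
Fix $0<\mu<L$ and $R,\sigma>0$.

\begin{assu}\label{A}
Problem (\ref{svi}) has a solution $x^*$ with $\|x^*\|\le R$, and for all $x\in\C$:
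\begin{itemize}
\item[(i)] $\ip{f(x)-f(x^*)}{x-x^*}\ge\mu\|x-x^*\|^2$;
\item[(ii)] $\|f(x)-f(x^*)\|\le L\|x-x^*\|$;
\item[(iii)] $\E\|F(x,\xi)\|^2\le\sigma^2$.
\end{itemize}
\end{assu}

\begin{assu}\label{S}
$\alpha_k=\alpha_0k^{-\beta}$ with $\beta\in[1/2,1)$ and $0<\alpha_0\le1/(2L)$.
\end{assu}

Let $\cP$ be the class of problems, in all dimensions, that satisfy Assumption \ref{A}. Condition (ii) is calmness at $x^*$, as in \cite{YL}. Condition (i) is strong monotonicity at $x^*$ only, and it makes the solution unique. On $\cP$, projected SA satisfies $\E\|x_{k+1}-x^*\|^2\le(1-2\mu\alpha_k)\E\|x_k-x^*\|^2+\sigma^2\alpha_k^2$, and hence (\ref{eager}). Define
$$c=\frac\mu L,\qquad t_k=2+L\sum_{1\le j<k}\alpha_j,\qquad r_k=k^{-2c(1-\beta)}+k^{(1-c)(1-\beta)-\beta},\qquad\beta_*=\frac{1+c}{2+c}.$$
Then $1/2<\beta_*<2/3$, and the first term of $r_k$ dominates exactly when $\beta\ge\beta_*$.

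\begin{thm}\label{up}
Suppose that Assumptions \ref{A} and \ref{S} hold. For $1\le m\le k$ and $\tau=2+t_k-t_m$,
\begin{equation}\label{explicit}
\E\|x_k-x^*\|^2\le\frac{216}{c\,(\tau t_m)^{c}}\Big(R^2+\sigma^2\sum_{1\le j<m}\alpha_j^2t_{j+1}^c\Big)+\frac{440\,\sigma^2\alpha_m\tau^{1-c}}{c(1-c)L}.
\end{equation}
Consequently $\E\|x_k-x^*\|^2\lesssim r_k$ if $\beta\ne\beta_*$, and $\E\|x_k-x^*\|^2\lesssim r_k\log k$ if $\beta=\beta_*$.
\end{thm}

Replacing $(F,\alpha_j)$ by $(F/L,L\alpha_j)$, we assume $L=1$ in the proof. Thus $\alpha_j=t_{j+1}-t_j\le1/2$. Put
$$K=\C-x^*,\quad y_j=-z_{j-1}-x^*,\quad u_j=x_j-x^*,\quad g_j=f(x_j)-f(x^*),\quad v=-f(x^*).$$
With $F_j=F(x_j,\xi_j)$, the algorithm becomes
\begin{equation}\label{dual}
u_j=\Pi_K(y_j),\qquad y_{j+1}=y_j-\alpha_jF_j,\qquad y_1=-x^*.
\end{equation}
We have $\ip vu\le0$ on $K$, $\|v\|\le\sigma$ and $\|g_j\|\le2\sigma$. Conditions (i) and (ii) give
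\begin{equation}\label{sector}
\|g_j\|^2\le\|u_j\|^2\le\frac1c\ip{g_j}{u_j},\qquad\|u_j\pm g_j\|^2\le\frac{2(1\pm c)}c\ip{g_j}{u_j}.
\end{equation}

Let $\Phi(y)=\max_{u\in K}\{\ip yu-\|u\|^2/2\}$. This function is convex and nonnegative, its gradient $\Pi_K$ is $1$-Lipschitz, and $\Phi(sv)=0$ for $s\ge0$. Hence $\|\Pi_K(y)\|^2\le2\Phi(y)\le\|y\|^2$. Set
$$\phi_j=\E\Phi(y_j),\qquad D_j=\E\ip{g_j}{u_j}\ge0,\qquad\psi_j=-\E\ip v{u_j}\ge0.$$
Smoothness of $\Phi$ yields
\begin{equation}\label{descent}
\phi_{j+1}\le\phi_j-\alpha_j(D_j+\psi_j)+\tfrac12\sigma^2\alpha_j^2 .
\end{equation}
The difficulty is that $\phi_j$ may be far larger than $D_j+\psi_j$, so (\ref{descent}) is not a contraction. The next two lemmas each gain one power $c$, and each uses one of the two signs in (\ref{sector}).

\begin{lema}\label{energy}
For all $m\ge1$, $\ \phi_m\le3t_m^{-c}\big(R^2+\sigma^2\sum_{1\le j<m}\alpha_j^2t_{j+1}^c\big)$.
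\end{lema}

\begin{proof}
Let $w_j=y_j-(t_j-2)v$ and $q_j=\frac12\E\|w_j\|^2$. Since $w_{j+1}=w_j-\alpha_j(F_j+v)$,
$$q_{j+1}\le q_j-\alpha_j\E\ip{g_j}{w_j}+2\sigma^2\alpha_j^2.$$
Convexity and $\Phi((t_j-2)v)=0$ imply $\Phi(y_j)\le\ip{u_j}{w_j}$. By Young's inequality and (\ref{sector}),
$$-\ip{g_j}{w_j}\le-\Phi(y_j)+\ip{u_j-g_j}{w_j}\le-\Phi(y_j)+\frac{t_{j+1}}c\ip{g_j}{u_j}+\frac{1-c}{2t_{j+1}}\|w_j\|^2.$$
Insert this above and add $t_{j+1}/c$ times (\ref{descent}). The terms with $D_j$ cancel, and $V_j=q_j+t_j\phi_j/c$ satisfies
$$V_{j+1}\le\Big(1+\frac{(1-c)\alpha_j}{t_j}\Big)V_j+\frac3{2c}\sigma^2\alpha_j^2t_{j+1},\qquad V_1\le\frac{3R^2}{2c}.$$
Moreover $\sum_{j=i}^{m-1}\alpha_j/t_j\le\int_{t_i}^{t_m}(t-1)^{-1}dt\le\log(2t_m/t_i)$. So the product of the growth factors over $i\le j<m$ is at most $2(t_m/t_i)^{1-c}$. Unrolling the recursion and using $\phi_m\le cV_m/t_m$ proves the lemma.
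\end{proof}

\begin{lema}\label{back}
For $1\le m\le k$ and $\tau=2+t_k-t_m$,
$$\E\|u_k\|^2\le\frac{72}c\tau^{-c}\phi_m+\frac{440}{c(1-c)}\sigma^2\alpha_m\tau^{1-c}.$$
\end{lema}

\begin{proof}
If $t_k-t_m<1/2$, the claim follows from $\E\|u_k\|^2\le2\phi_k$ and (\ref{descent}). Assume $t_k-t_m\ge1/2$. For $m\le j\le k$ define
$$\tau_j=2+t_k-t_j,\qquad P_j=\sum_{i=j}^{k-1}\alpha_i(D_i+\psi_i),\qquad G_j=\sum_{i=j}^{k-1}\alpha_ig_i,\qquad Q_j=\tfrac12\E\|G_j\|^2,$$
and $U_j=\tau_jP_j/c-Q_j$. By the Cauchy--Schwarz inequality and (\ref{sector}),
\begin{equation}\label{U}
Q_j\le\frac{(t_k-t_j)P_j}{2c},\qquad\text{so}\qquad\frac{\tau_jP_j}{2c}\le U_j\le\frac{\tau_jP_j}c.
\end{equation}

Let $m\le j<k$, and note that $t_k-t_j\le\tau_{j+1}$. Summing (\ref{descent}) gives $P_j\le\phi_j-\phi_k+\frac12\sigma^2\alpha_m\tau_{j+1}$. By convexity, and because the noise from step $j$ on is uncorrelated with $u_j$,
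$$\phi_j-\phi_k\le\E\ip{u_j}{y_j-y_k}=\E\ip{u_j}{G_j}+(t_k-t_j)\psi_j.$$
Also $Q_j-Q_{j+1}\le\alpha_j\E\ip{g_j}{G_j}$. Finally, Young's inequality and (\ref{sector}) give
$$\E\ip{u_j+g_j}{G_j}\le\frac{\tau_{j+1}}cD_j+\frac{1+c}{\tau_{j+1}}Q_j.$$
These four inequalities combine to
$$Q_j-Q_{j+1}+\alpha_jP_j\le\frac{\tau_{j+1}}c(P_j-P_{j+1})+\frac{(1+c)\alpha_j}{\tau_{j+1}}Q_j+\tfrac12\sigma^2\alpha_m\alpha_j\tau_{j+1}.$$
Since $\tau_{j+1}=\tau_j-\alpha_j$, this is the same as
$$U_{j+1}\le\Big(1-\frac{(1+c)\alpha_j}{\tau_j}\Big)U_j+\frac{(1+c)\alpha_j^2}{\tau_j\tau_{j+1}}Q_j+\tfrac12\sigma^2\alpha_m\alpha_j\tau_{j+1}.$$
By Bernoulli's inequality the coefficient of $U_j$ is at most $(\tau_{j+1}/\tau_j)^{1+c}$. Because $Q_j\le2\sigma^2(t_k-t_j)^2$, the middle term is at most $4\sigma^2\alpha_j^2$. Therefore
$$\tau_{j+1}^{-1-c}U_{j+1}\le\tau_j^{-1-c}U_j+3\sigma^2\alpha_m\alpha_j\tau_{j+1}^{-c}.$$
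We sum this, using $\sum_j\alpha_j\tau_{j+1}^{-c}\le2\tau^{1-c}/(1-c)$, (\ref{U}) and $P_m\le\phi_m+\frac12\sigma^2\alpha_m\tau$. The result is
\begin{equation}\label{P}
\tau_j^{-c}P_j\le2\tau^{-c}\phi_m+\frac{12}{1-c}\sigma^2\alpha_m\tau^{1-c},\qquad m\le j\le k.
\end{equation}

It remains to pass to $u_k$. Choose $j\ge m$ with $1/2\le t_k-t_j\le1$, and then $i\in[j,k)$ with $D_i+\psi_i\le2P_j$. Write $y_k-y_i=(t_k-t_i)v-G_i-M$, where the noise sum $M$ has $\E\|M\|^2\le\sigma^2\alpha_m$. Cocoercivity of $\nabla\Phi$ and $\ip v{u_k}\le0$ give
$$\|u_k-u_i\|^2\le\ip{u_k-u_i}{y_k-y_i}\le-\ip v{u_i}+\tfrac12\|u_k-u_i\|^2+\tfrac12\|G_i+M\|^2.$$
As $\E\|G_i\|^2\le P_j/c$ by (\ref{U}), we obtain
$$\E\|u_k\|^2\le2\E\|u_i\|^2+2\E\|u_k-u_i\|^2\le\frac{2D_i}c+4\psi_i+\frac{4P_j}c+4\sigma^2\alpha_m\le\frac{12P_j}c+4\sigma^2\alpha_m.$$
Now apply (\ref{P}) with $\tau_j\le3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{up}]
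The two lemmas give (\ref{explicit}). Take $m=\lceil k/2\rceil$, so that $\tau\asymp t_m\asymp k^{1-\beta}$. The sum in (\ref{explicit}) is bounded if $\beta>\beta_*$, of order $\log k$ if $\beta=\beta_*$, and of order $k^{1-2\beta+c(1-\beta)}$ if $\beta<\beta_*$. The stated rates follow.
\end{proof}

The theorem also holds when $\|x\|^2/2$ in (\ref{sda}) is replaced by a closed function $h$ with domain $\C$ that is $1$-strongly convex in the Euclidean norm. In that case $R$ must bound the norm of some $p\in\partial h(x^*)$. Take $y_j=-z_{j-1}-p$ and $\Phi(y)=\max_x\{\ip{y+p}{x-x^*}-h(x)+h(x^*)\}$. Then $\Phi$ is convex, nonnegative and $1$-smooth, $\nabla\Phi(y_j)=u_j$, and $\Phi(sv)=0$ for $s\ge0$. The proof used nothing else about $\Phi$.

\section{Lower bounds}

The examples below share one mechanism. The dual iterate $y_j$ moves far outside $K$ while its projection stays very close to the solution. The stored value of $\Phi$ is then passed to coordinates with larger and larger ranges, and at step $k$ it pushes the iterate away from the solution again.

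\subsection{Sharpness of the rate}

\begin{thm}\label{low}
Suppose that Assumption \ref{S} holds. There is $a>0$ such that, for every large $k$, some problem in $\cP$ has
$$\mathbb P\big(\|x_k-x^*\|^2\ge a\,r_k\big)\ge\tfrac12.$$
In this problem $\C$ is a polytope, $x^*$ is an interior point, $f$ is $C^\infty$, and the noise is additive and bounded. If $\beta\ge\beta_*$, no noise is needed. In particular $\sup_{\cP}\E\|x_k-x^*\|^2\asymp r_k$ for $\beta\ne\beta_*$.
\end{thm}

We again take $L=1$ and use the coordinates (\ref{dual}). We construct the trajectory first and the problem afterwards. Let
$$k_1=\lceil k/4\rceil,\qquad k_2=\lceil k/2\rceil,\qquad T=k^{1-\beta},\qquad\lambda=(1+c)/2.$$
Then $t_{k_1}$, $t_{k_2}-t_{k_1}$ and $t_k-t_{k_2}$ are all of order $T$.

Call a pair $(u,g)$ in a Hilbert space \emph{admissible} if $\ip gu\ge c\|u\|^2$ and $\|g\|\le\|u\|$. Orthogonal sums of admissible pairs are admissible. The pair $(u,\lambda u)$ has room to spare. Indeed $\lambda-c=(1-c)/2\le1-\lambda^2$, so
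\begin{equation}\label{slack}
\|u'\|^2,\ \|g'\|^2\le\frac{1-c}4\|u\|^2\quad\Longrightarrow\quad(u\oplus u',\ \lambda u\oplus g')\text{ is admissible}.
\end{equation}
A \emph{block} consists of a space $L^2(\Omega)$, a ceiling $b:\Omega\to(0,\infty]$, and sequences satisfying
$$u_j=\min(y_j,b),\qquad y_{j+1}=y_j-\alpha_jg_j.$$
Thus $u_j$ is the projection of $y_j$ onto $\{u\le b\}$. The proof has three steps.
\begin{itemize}
\item[]{\bf Step 1.} [Lemmas \ref{src1} and \ref{src2}] Build a source whose error is still of a prescribed size between steps $k_1$ and $k_2$, using either the starting point or the noise.
\item[]{\bf Step 2.} [Lemma \ref{amp}] Build a block that multiplies the squared error by $T^{1-c}$ between steps $k_2$ and $k$.
\item[]{\bf Step 3.} Load the second block from the source by (\ref{slack}), and realize the trajectory by an SVIP.
\end{itemize}

\begin{lema}\label{src1}
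There is a block on a probability space with $\|y_1\|\lesssim1$ and $0\le u_j\le1$ such that all pairs $(u_j,g_j)$ are admissible, $g_j=\lambda u_j$ for $j\ge k_1$, and $u_1=\dots=u_k=1$ on a set of measure $\gtrsim T^{-1-c}$.
\end{lema}

\begin{proof}
Let $b=1$, $p=1+1/c>2$ and $\ell_j=1+(t_j-2)/c$. Denote the measure by $\nu$, and choose $y_1\ge1$ with $\nu(y_1\ge1+s)=(1+s)^{-p}$ for $s\ge0$. Then $y_1\in L^2$. For $j<k_1$ put
$$e_j=(y_j-1)_+,\qquad g_j=u_j-\frac{1-c}{c\,\ell_j}\,e_j.$$
Where $y_j<1$ we have $y_{j+1}=(1-\alpha_j)y_j<1$. Where $y_j\ge1$ we have $y_{j+1}-1=e_j(\ell_{j+1}-\alpha_j)/\ell_j-\alpha_j$. By induction $y_j\ge0$ and, for $j\le k_1$ and $s\ge0$,
$$\nu(y_j\ge1+s)=A_j(1+s/\ell_j)^{-p},\qquad A_1=1,\quad A_{j+1}=A_j(1-\alpha_j/\ell_{j+1})^p.$$
Since $1-\alpha_j/\ell_{j+1}=1-c+c\,\ell_j/\ell_{j+1}\ge(\ell_j/\ell_{j+1})^c$, we get $A_j\ge\ell_j^{-1-c}$. Integrating the tail gives
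$$\int e_j\,d\nu=c\,\ell_jA_j,\qquad\int e_j^2\,d\nu=\frac{2c^2\ell_j^2}{1-c}A_j.$$
Hence, over the set $\{y_j\ge1\}$, the integrals of $u_j^2$, $g_ju_j$ and $g_j^2$ equal $A_j$, $cA_j$ and $A_j$. On the complement $g_j=u_j$. So $(u_j,g_j)$ is admissible.

For $j\ge k_1$ put $g_j=\lambda u_j$. On $\{y_{k_1}\ge1+t_k\}$ we have $u_j=1$ for all $j\le k$. This set has measure $A_{k_1}(1+t_k/\ell_{k_1})^{-p}\gtrsim T^{-1-c}$.
\end{proof}

\begin{lema}\label{src2}
Let $\xi_j$ be iid and uniform on the signed coordinate vectors of $\R^{k^2}$. Let $y_1=0$, $u_j=y_j$, $g_j=\lambda u_j$ and $y_{j+1}=y_j-\alpha_j(g_j+\xi_j)$. Then $\|u_j\|\le2$. The event $\mathcal E$ that $\xi_1,\dots,\xi_{k-1}$ are pairwise orthogonal has probability at least $1/2$. For large $k$, $\|u_j\|^2\ge\alpha_k/4$ on $\mathcal E$ for $k_1\le j\le k$.
\end{lema}

\begin{proof}
The first claim follows by induction from $\lambda\ge1/2$, and the second from a union bound. On $\mathcal E$, for $j<k$,
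$$\|u_{j+1}\|^2=(1-\lambda\alpha_j)^2\|u_j\|^2+\alpha_j^2\ge(1-2\alpha_j)\|u_j\|^2+\alpha_j\alpha_k.$$
Thus $\|u_j\|^2\ge\frac12\alpha_k\big(1-\prod_{1\le i<j}(1-2\alpha_i)\big)$, and the product tends to zero as $j\to\infty$.
\end{proof}

We turn to Step 2.

\begin{lema}\label{amp}
There is a block, indexed by $k_2\le j\le k$, with admissible pairs $(u_j,g_j)$ for $j<k$ and with
$$y_{k_2}\ge0,\qquad\|u_{k_2}\|=1,\qquad\|y_{k_2}\|\lesssim T,\qquad\max_j\|u_j\|^2\lesssim T,\qquad\|u_k\|^2\gtrsim T^{1-c}.$$
\end{lema}

\begin{proof}
Set $h_k=8/(1-c)$. Going backwards, define for $k_2\le j<k$
$$h_j=h_{j+1}+\alpha_j\Big(1-\frac1{h_{j+1}}\Big),\qquad\omega_j=\frac{1-c-1/h_{j+1}}{1+(2+\alpha_j)h_{j+1}}.$$
Then $h_{k_2}\asymp T$, $\ 0<\omega_j\le(1-c)/(2h_{j+1})$, and
\begin{equation}\label{ident}
h_j-\alpha_j(c+\omega_j)=h_{j+1}\big(1+\alpha_j(2+\alpha_j)\omega_j\big).
\end{equation}

We work on $\Omega=(0,1)$. We construct $y_j=u_j+e_j$ with $u_j>0$ and $e_j\ge0$, together with decreasing intervals $E_j$ on which $u_j$ is constant and $e_j=0$. Writing $A_j=\|u_j\|^2$, we maintain
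\begin{equation}\label{inv}
\ip{e_j}{u_j}=h_jA_j,\qquad(1+c)\|e_j\|^2\le2h_j^2A_j,\qquad\|u_j1_{E_j}\|^2=\omega_jA_j,
\end{equation}
the last relation only for $j<k$. Start with $u_{k_2}=1$, $E_{k_2}=(0,\omega_{k_2})$, and $e_{k_2}=h_{k_2}/(1-\omega_{k_2})$ off $E_{k_2}$. This satisfies (\ref{inv}) because $\omega_{k_2}\le(1-c)/2$.

In the inductive step we drop the index $j$ and mark the index $j+1$ by a prime. Put
$$g=-u+\frac{1+c}h\,e.$$
By (\ref{inv}), $\ip gu=cA$ and $\|g\|^2\le A$, so the pair is admissible. With $\theta=1-(1+c)\alpha/h\in(0,1)$, split $y'=y-\alpha g$ into
$$u'=u+\alpha u1_E,\qquad e'=\theta e+\alpha u1_{\Omega\setminus E}.$$
Then $A'=A(1+\alpha(2+\alpha)\omega)$, and $\ip{e'}{u'}=A(h-\alpha(c+\omega))=h'A'$ by (\ref{ident}). For the second relation,
$$\frac{1+c}2\|e'\|^2\le A\big(\theta^2h^2+(1+c)\alpha\theta h+\alpha^2\big)=A\big(h^2-(1+c)\alpha h+\alpha^2\big),$$
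whereas
$$h'^2A'=A\big(h-\alpha(1-1/h')\big)\big(h-\alpha(c+\omega)\big)\ge A\big(h^2-(1+c)\alpha h+\alpha h(1/h'-\omega)\big).$$
Since $h(1/h'-\omega)\ge1/2\ge\alpha$, that relation persists. If $j+1<k$, then
$$\frac{\omega'}\omega\le\frac{(2+\alpha_j)h_{j+1}}{(2+\alpha_{j+1})h_{j+2}}\le\Big(1+\frac\alpha2\Big)\Big(1+\frac\alpha8\Big),\qquad\frac{A'}A\le1+\frac\alpha6.$$
Hence $\omega'A'\le(1+\alpha)^2\omega A=\|u'1_E\|^2$, and a suitable subinterval $E'\subset E$ gives the third relation.

Put $E_k=\emptyset$ and $b=u_k$. On $E_j$ we have $y_j=u_j\le b$, and off $E_j$ we have $y_j\ge u_j=b$. So $u_j=\min(y_j,b)$, and we have constructed a block.

Finally, $A'h'=Ah(1-s)$ with $s=\alpha(c+\omega)/h\le\alpha/h$. This gives $A_j\le h_{k_2}/h_k\lesssim T$. Using $\alpha=h-h'+\alpha/h'$ and $\alpha\le2(h-h')$, we also get
$$-\log(1-s)\le s+s^2\le c\,\frac{h-h'}h+\frac{2\alpha}{hh'}\le c\log\frac h{h'}+4\Big(\frac1{h'}-\frac1h\Big).$$
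Summing over $j$ yields $A_k\ge e^{-1/2}(h_{k_2}/h_k)^{1-c}\gtrsim T^{1-c}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{low}]
If $\beta\ge\beta_*$, take the source from Lemma \ref{src1}, put $S=T^{-1-c}$, and let $\mathcal E$ be the sure event. Otherwise take it from Lemma \ref{src2}, with ceiling $\infty$, and put $S=\alpha_k$. In both cases $ST^{1-c}\asymp r_k$ and $ST\lesssim1$. For $k_1\le j\le k_2$ the source has $g_j=\lambda u_j$, and $\|u_j\|^2\gtrsim S$ on $\mathcal E$.

Multiply the block of Lemma \ref{amp} by $\eta\sqrt S$, where $\eta>0$ is a small constant. Extend it to earlier steps by setting $y_1=0$ and
$$g_j=0\quad(j<k_1),\qquad g_j=-\frac{y_{k_2}}{t_{k_2}-t_{k_1}}\quad(k_1\le j<k_2).$$
For $k_1\le j<k_2$ we have $0\le u_j\le u_{k_2}$, so $\|u_j\|,\|g_j\|\lesssim\eta\sqrt S$ in this block. Add a scalar block with $b=\infty$, $y_1=1$ and $g_j=\lambda u_j$. Its value is positive and strictly decreasing, so it determines $j$.

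From now on $y_j,u_j,g_j$ denote the orthogonal sums of the three parts. If $\eta$ is small, (\ref{slack}) shows that $(u_j,g_j)$ is admissible on $\mathcal E$ for every $j<k$. Moreover $\|y_1\|\lesssim1$, $\|u_j\|\lesssim1$ and $\|u_k\|^2\gtrsim r_k$.

Let $\mathcal U$ be the finite set of values taken by $u_1,\dots,u_k$ on $\mathcal E$. Let $\mathcal V$ be the finite-dimensional span of the noise vectors and of the values of all $y_j,u_j,g_j$ on $\mathcal E$. Let $K$ be the convex hull of $\mathcal U$ and a small cube in $\mathcal V$ centred at $0$. All points of $\mathcal U$ lie below the ceiling, so $\ip{y_j-u_j}{q-u_j}\le0$ for $q\in\mathcal U$. The same holds for $q$ in the cube if it is small enough, because $\ip{y_j-u_j}{u_j}>0$ whenever $y_j\ne u_j$. Therefore $u_j=\Pi_K(y_j)$ on $\mathcal E$.

A value $u\ne0$ of $u_j$ with $j<k$ determines $j$, and hence determines $g=g_j$. Write $g=su+d$ with $d\perp u$, and set
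$$H_u=sI+\frac{du^T-ud^T}{\|u\|^2}.$$
Then $H_uu=g$. Admissibility gives $\ip{H_uq}q\ge c\|q\|^2$ for all $q$, and $\|H_u\|\le1$. Choose smooth functions $\chi_u:\mathcal V\to[0,1]$ with disjoint supports that avoid $0$ and with $\chi_u(u)=1$. Define
$$f(q)=\lambda q+\sum_u\chi_u(q)(H_u-\lambda I)q.$$
Every pair $(q,f(q))$ is admissible, by convexity of the two conditions, and $f(u_j)=g_j$ on $\mathcal E$. Put $F=f$ for the first source and $F=f+\xi$ for the second. On $\mathcal E$, recursion (\ref{dual}) follows the constructed trajectory.

Both $\|y_1\|$ and $\sup_K\|F\|$ are bounded independently of $k$. A dilation by a fixed factor makes them at most $R$ and $\sigma$. The translation $x=q-y_1$ then gives a problem in $\cP$ with the stated properties.
\end{proof}

\subsection{Affine problems on a box}

The operator just constructed is strongly monotone only at $x^*$, and its dimension may be polynomial in $k$. The next result shows that neither feature causes the small exponent.

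\begin{thm}\label{aff}
Suppose that (i) Assumption \ref{S} holds, (ii) $c\le1/100$ and $t_k\ge2/c^2$. Then there are $n\le2\log t_k+5$, a box $\C\subset\R^n$ of diameter at most $1$, an interior point $x^*$ with $\|x^*\|\le1$, and a matrix $H$ with $H+H^T\succeq2\mu I$ and $\|H\|\le L$, such that SDA applied to $F(x,\xi)=H(x-x^*)$ satisfies
$$\|x_k-x^*\|>\frac{c^2}{300}\,t_k^{-24c}.$$
\end{thm}

\begin{proof}
Let $\varepsilon=6c\le0.06$. We take $H=\frac L3(\varepsilon I+B+E)$, where $B$ is skew-symmetric with $\|B\|\le2$, and $\|E\|\le\varepsilon/2$. Any such $H$ satisfies the required bounds.

Place step $j$ at time $(t_j-2)/3$ and call these times knots. They are less than $1$ apart. In this proof $T=(t_k-2)/3$, so $\varepsilon^2T\ge23$. Interpolate $y_j$ linearly, and keep $u$ equal to $u_j$ from the $j$th knot up to the next. Then (\ref{dual}) reads exactly $\dot y=-(\varepsilon I+B+E)u$. The coordinates form two chains, and on each chain $(Bu)_i=u_{i+1}-u_{i-1}$, with missing neighbours read as zero.

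\emph{The first chain.} Let $M=\lceil\log_3T\rceil+3$. Coordinate $i\in\{0,\dots,M\}$ has range $[0,2^{-i}]$. Write its dual and primal values as $2^{-i}Y_i$ and $2^{-i}X_i$. The corresponding rows of $E$ are zero, and
$$\dot Y_i=2X_{i-1}-\tfrac12X_{i+1}-\varepsilon X_i,\qquad Y_i(0)=5,\qquad X_{-1}=X_{M+1}=0.$$
Let $\theta_i\le\infty$ be the first knot with $Y_i<1$, so that $X_i=1$ on $[0,\theta_i)$. Clearly $\theta_0\ge4$. For $i\ge1$ we have $Y_i(t)\ge5+2\min(t,\theta_{i-1})-(\frac12+\varepsilon)t$, and therefore
\begin{equation}\label{grow}
\theta_i\ge\Lambda\theta_{i-1},\qquad\Lambda=\frac4{1+2\varepsilon}\ge2^{2-3\varepsilon}>3.
\end{equation}

We claim that, for $i<M$,
\begin{equation}\label{off}
\theta_0\le10,\qquad\theta_i\le22+4\theta_{i-1}\le10\,\theta_{i-1}\quad(i\ge1),\qquad X_i=0\ \text{ on }[\theta_i+3,\infty).
\end{equation}
Argue by induction. By (\ref{grow}), $X_{i+1}=1$ on $[0,3\theta_i)$. So on $[0,\theta_i]$ we have $0\le Y_i(t)\le5+2(\theta_{i-1}+3)-t/2$, where the term $2(\theta_{i-1}+3)$ is absent if $i=0$. This bounds $\theta_i$. From time $\theta_i$ on, $X_{i-1}=0$. Hence $Y_i$ is nonincreasing from then on, with slope at most $-1/2$ on $[\theta_i,\theta_i+2]$. Thus $Y_i\le0$ after $\theta_i+2$, which proves (\ref{off}).

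Let $J$ be the last index with $\theta_J\le T/8$. By (\ref{grow}), $\Lambda^J\le T$ and $J+3\le M$. By (\ref{off}), $T/80<\theta_J\le18\cdot4^J$. Consequently
\begin{equation}\label{J}
T^{-1/2-\varepsilon}\le2^{-J}\le38\,T^{-1/2}.
\end{equation}
Also $\theta_{J+3}\ge9\theta_{J+1}>T$, so $X_{J+3}=1$ on $[0,T]$. Put
$$S=\int_0^\infty X_J\in[\theta_J,2\theta_J],\qquad I(t)=\frac1S\int_0^tX_J.$$
Then $I(t)=1$ for $t\ge\theta_J+3$, and $I(t)\ge t/(2S)\ge2t/T$ for $t\le\theta_J+3$.

\emph{The second chain.} Let $q=\frac14-\varepsilon$ and $\Gamma=1/(q(1-2\varepsilon))$, so that $4\le\Gamma\le2^{2+12\varepsilon}<7$. Let $N\ge1$ be the largest integer with $\Gamma^N\le\varepsilon^2T/2$. Then
\begin{equation}\label{N}
\frac\varepsilon4T^{1/2-3\varepsilon}\le2^N\le T^{1/2}.
\end{equation}
Define $s_0=0$, $s_{i+1}=s_i+\Delta_i$ and $\Delta_i=q^i\Delta_0$, where $\Delta_0\in[3T/4,T]$ is chosen so that $s_{N+1}=T$.

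Let $b=\varepsilon2^{-J}/400$. Coordinate $i\in\{1,\dots,N\}$ has range $[0,b2^i]$, dual value $b2^iZ_i$ and primal value $b2^iW_i$. We prescribe
$$\dot Z_i=\tfrac12W_{i-1}-2W_{i+1}-\varepsilon W_i-\frac{\Delta_{i-1}}{2S}X_J,\qquad Z_i(0)=0,\qquad W_0=X_{J+3},\quad W_{N+1}=0.$$
The terms containing $X_{J+3}$ and $X_J$ define $E$. There is no circularity, since the first chain does not depend on the second. The sum of the absolute values of the entries of $E$ is
$$b2^{J+3}+b2^J\sum_{i=1}^N\frac{2^i\Delta_{i-1}}{2S}\le168\,b2^J\le\varepsilon/2,$$
as required. In integrated form,
\begin{equation}\label{Z}
Z_i(t)=\tfrac12\int_0^tW_{i-1}-\tfrac12\Delta_{i-1}I(t)-2\int_0^tW_{i+1}-\varepsilon\int_0^tW_i.
\end{equation}

First, $W_i=0$ on $[0,s_i]$ for $1\le i\le N$. By (\ref{Z}) it is enough that $\int_0^tW_{i-1}\le\Delta_{i-1}I(t)$ on this interval. For $i=1$ this follows from the bounds on $I$. For $i\ge2$, induction gives $\int_0^tW_{i-1}\le(t-s_{i-1})_+$, and $I=1$ after $s_1$.

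Next let $d_0=0$ and $d_i=1+(2+d_{i-1})/(1-2\varepsilon)$. Induction gives $d_i+\frac3{2\varepsilon}\le\frac3{2\varepsilon}(1-2\varepsilon)^{-i}$. By the choice of $N$, it follows that $d_i\le\varepsilon\Delta_i$ for $i\le N$. We claim that
$$W_i=1\ \text{ on }[s_i+d_i,\ s_{i+2}],\qquad0\le i\le N.$$
This holds for $i=0$ because $s_2\le T$. If it holds for $i-1$, then (\ref{Z}) gives, for $t\ge s_i$,
$$Z_i(t)\ge\tfrac12\big(\min(t,s_{i+1})-s_i-d_{i-1}\big)-2(t-s_{i+1})_+-\varepsilon(t-s_i).$$
The right side is concave in $t$, and it equals $1$ at $t=s_i+d_i-1$. At $t=s_{i+2}$ it is at least $\frac34\varepsilon\Delta_i-\frac12d_{i-1}\ge\frac34d_i-\frac12d_{i-1}\ge1$. So $Z_i\ge1$ between these two times. The claim follows, since knots are less than $1$ apart.

In particular $W_N(T)=1$. By (\ref{J}) and (\ref{N}),
$$\|u_k\|\ge b2^N\ge\frac{\varepsilon^2}{1600}T^{-4\varepsilon},\qquad b2^N\le1.$$
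The dimension is $M+N+1\le2\log t_k+5$. The box has diameter at most $2$, and $\|y_1\|\le6$. Dilate by $1/6$ and translate so that $x^*=-y_1$. This gives the asserted strict inequality. Finally, lower all the lower bounds of the box slightly, so that $x^*$ becomes interior. The inequality survives because $x_k$ depends continuously on these bounds.
\end{proof}

Theorems \ref{up} and \ref{aff} show that, for fixed $\beta>2/3$ and $L/\mu\ge100$, the number of iterations after which SDA guarantees accuracy $\epsilon$ on such affine problems is $\epsilon^{-\Theta(L/\mu)}$ as $\epsilon\to0$. With the same step-sizes, projected SA needs only a power of $\log(1/\epsilon)$.

\section{Confidence regions}

Fix $\delta\in(0,1/2)$. Call a random set $\mathcal R_k$ a \emph{uniform confidence region} if $\mathbb P(x^*\in\mathcal R_k)\ge1-\delta$ for every problem in $\cP$. Let $B_k$ be the right side of (\ref{explicit}) with $m=\lceil k/2\rceil$.

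\begin{thm}\label{cr}
Suppose that Assumption \ref{S} holds.
\begin{itemize}
\item[(i)] For every $k$, the ball $\{x:\|x-x_k\|^2\le B_k/\delta\}$ is a uniform confidence region. If $\beta\ne\beta_*$, its radius is $\lesssim\sqrt{r_k}$.
\item[(ii)] Let $\mathcal R_k$ be any uniform confidence region that contains $x_k$. For large $k$ there is a problem in $\cP$ on which $\operatorname{diam}\mathcal R_k\ge\sqrt{a\,r_k}$ with probability at least $1/2-\delta$, where $a$ is the constant of Theorem \ref{low}.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) follows from Theorem \ref{up} and Markov's inequality. For (ii), take the problem of Theorem \ref{low}. With probability at least $1/2-\delta$, the region contains both $x_k$ and $x^*$, and these points are at distance at least $\sqrt{a\,r_k}$.
\end{proof}

Since $r_k/\alpha_k\gtrsim k^{(1-c)(1-\beta)}$, no region of radius $O(\sqrt{\alpha_k})$ around the last iterate is uniform, however the covariance is estimated.

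The failure can be complete. Add to the problem of Theorem \ref{aff} a noise that is uniform on a small enough ball. By continuity the error bound still holds surely, so $\|x_k-x^*\|\gtrsim k^{-0.12}$. For $\beta>2/3$ this problem satisfies the assumptions of \cite{YL}. The non-ergodic plug-in covariance of that paper then has norm at most $\sup\|F\|^2/(2\mu)$, and the $\chi^2$ quantile is at most $n/\delta\lesssim\log k$. The resulting ellipsoid has radius $\lesssim\sqrt{\alpha_k\log k}$, so for large $k$ its coverage probability at step $k$ is zero.

We finish by comparing the last iterate with the average $\bar x_k=\frac1k\sum_{j=1}^kx_j$.

\begin{thm}\label{erg}
Suppose that (i) Assumption \ref{S} holds, (ii) $\beta\ne\beta_*$. Then
$$\sup_{\cP}\E\|\bar x_k-x^*\|^2\lesssim k^{-(1-c)(1-\beta)}r_k=k^{-(1+c)(1-\beta)}+k^{-\beta}.$$
If $\beta>\beta_*$, this order is attained by noise-free problems.
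\end{thm}

\begin{proof}
Take $L=1$ and let $\bar r_m=m^{-(1-c)(1-\beta)}r_m$. By (\ref{sector}), (\ref{descent}) and Lemma \ref{energy},
$$c\sum_{j=m}^{2m-1}\alpha_j\E\|u_j\|^2\le\phi_m+\tfrac12\sigma^2m\alpha_m^2\lesssim m^{c(1-\beta)}r_m.$$
So the mean of $\E\|u_j\|^2$ over $m\le j<2m$ is $\lesssim\bar r_m$. Both exponents in $\bar r_m$ exceed $-1$. Minkowski's inequality over dyadic blocks therefore gives
$$\big(\E\|\bar x_k-x^*\|^2\big)^{1/2}\lesssim\frac1k\sum_{2^i\le k}2^i\sqrt{\bar r_{2^i}}\lesssim\sqrt{\bar r_k}.$$
If $\beta>\beta_*$, the problem of Theorem \ref{low} is noise-free and contains the block of Lemma \ref{src1}. In that block $u_1=\dots=u_k=1$ on a set of measure $\gtrsim k^{-(1+c)(1-\beta)}\asymp\bar r_k$. This gives the lower bound.
\end{proof}

For $\beta\in(2/3,1)$ both worst cases are thus caused by the starting point alone. It contributes $k^{-(1+c)(1-\beta)}$ to the squared error of the average, and the larger amount $k^{-2c(1-\beta)}$ to that of the last iterate.

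The hard problems depend on $k$, so these results do not contradict the central limit theorems of \cite{DR,YL}, which concern a fixed problem. They show that the step at which those theorems become accurate cannot be bounded in terms of $\mu$, $L$, $R$ and $\sigma$. We have not determined the rate in a fixed dimension, or whether the logarithm at $\beta=\beta_*$ is needed. For globally strongly monotone Lipschitz operators, our bounds fix the exponent only up to the factor $24$ in Theorem \ref{aff}.

\end{document}
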